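\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vmargin=3cm,hmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Transition from Noise Sensitivity to Noise Stability in Deep Neural Networks Conditioned on Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep fully connected network with sign activations and Gaussian weights computes a noise sensitive Boolean function. Jonasson, Steif and Zetterqvist asked at what point it becomes noise stable when it is fitted to examples from a noise stable teacher. We answer this for networks of width $n$ that are conditioned to fit the examples, and for teachers with boundedly many neurons in their first layer. The change takes place at $\alpha n\log_2 n$ examples, for an explicit constant $\alpha\approx 0.611$, at all depths $T$ with $\log^2 n\ll T\le e^{o(n)}$. Before this point the network is noise sensitive and predicts no better than a coin. After it, the network is noise stable and its error tends to zero. The main step is to show that an untrained network fails to be noise sensitive with probability $n^{-(\alpha+o(1))n}$.
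\end{abstract}

\section{Introduction}

How much data does it take to make a deep neural network robust to noise in its input? We study this in the basic model of Jonasson, Steif and Zetterqvist \cite{JSZ}. Let $\Omega=\{-1,1\}^n$, and let $W_1,\ldots,W_T$ be independent $n\times n$ matrices with i.i.d.\ standard Gaussian entries. The network computes
\begin{equation}\label{eq:model}
F_0(\omega)=\omega,\qquad F_t(\omega)=\sign(W_tF_{t-1}(\omega)),\qquad f(\omega)=h(F_T(\omega)),
\end{equation}
where the sign acts on each coordinate and $h:\Omega\to\{-1,1\}$ is a given odd function, such as the first coordinate. We call $n$ the width and $T=T_n$ the depth. A neuron is a row of one of the matrices.

It is shown in \cite{JSZ} that $f$ is noise sensitive when $T\to\infty$: flipping a small fraction of the bits of a random input makes the output almost independent of what it was. This describes the network before training. Suppose now that it receives random inputs, one at a time, labelled by a noise stable function $g$, the teacher. Once it has been fitted to all inputs, it is noise stable. The last section of \cite{JSZ} asks what happens in between:
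\[
\mbox{After how many examples does the network become stable, and can it become sensitive again?}
\]
The training rule is left open there. Sign activations have no useful gradient, and we use the rule that requires no further choices: the Gaussian weights are conditioned on classifying all examples seen so far correctly. This is the Bayesian posterior, also known as a random interpolating network.

\smallskip

We prove that there is a sharp threshold at
\begin{equation}\label{eq:alpha}
m^*=\alpha\, n\log_2 n \quad\mbox{examples, where}\quad
\alpha=\min_{s>\pi/2}\ \frac{s-1-\log s}{2\log(2s/\pi)}\approx 0.611.
\end{equation}
Fix $\xi\in(0,1)$. Up to $(1-\xi)m^*$ examples, the network fits the data but remains noise sensitive and errs on half of all inputs, whatever the teacher is. If the teacher is itself a sign network with boundedly many neurons in its first layer, then from $(1+\xi)m^*$ examples onwards the network agrees with it on almost all inputs, and it never becomes sensitive again. The threshold is the same for all such teachers and all depths $\log^2n\ll T\le e^{o(n)}$. In this range it is of smaller order than the number $nT$ of neurons.

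The constant has the following explanation. Suppose that the label is stored in layer $t$ as a small correlation of $F_t(\omega)$ with a unit vector $u$. If $|W_{t+1}u|^2=sn$, the next layer multiplies this correlation by $\sqrt{2s/\pi}$. Typically $s\approx1$ and the signal fades. A value $s>\pi/2$ amplifies the signal, but has probability about $e^{-n(s-1-\log s)/2}$. The cheapest way to amplify it from $n^{-1/2}$ to $1$ in this manner has probability about $n^{-\alpha n}$. At that point almost all inputs have collapsed onto two opposite strings, and the remaining layers can do no harm. This competes with fitting $m$ labels by luck, which has probability $2^{-m}$, and the two balance at $m^*$. Most of our work goes into proving that the weights have no cheaper way of becoming correlated with a given function.

\smallskip

Noise sensitivity was introduced in \cite{BKS}; see also \cite{GS}. Jonasson \cite{J} has extended the results of \cite{JSZ} to untrained networks with biases. For the model \eqref{eq:model}, Das, Gollapudi, Kumar and Panigrahy \cite{Das} bound the second moment of the correlation of $f$ with a fixed function, and show approximate independence of up to about $n^{1/4}$ outputs. Methods from statistical physics are applied to such networks in \cite{LS,MLS}. For our question one must handle more inputs than the width, and events of probability $n^{-\Theta(n)}$.

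On the learning side, the closest work is that of Buzaglo et al.\ \cite{Buz}, who show that random interpolating networks with quantized weights generalize when the teacher is narrow. Threshold networks with binary weights are treated in \cite{Har}, and ReLU networks with continuous weights in \cite{MW}. These papers give sufficient sample sizes, which grow with the depth of the network. We borrow from them the idea of planting the teacher in the network, together with a few neurons that handle exceptional examples. Discontinuous learning curves were predicted for the perceptron with binary weights by Gy\"orgyi \cite{Gy}. Our second moment argument is of the kind used for such all-or-nothing transitions in sparse regression \cite{RXZ}.

\smallskip

The sections contain the following.
\begin{itemize}
\item[] {\bf Section \ref{sec:notions}:} Definitions and the statement of the threshold theorem.
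\item[] {\bf Section \ref{sec:untrained}:} Untrained networks. The probability of a noticeable correlation with a given function is at most $n^{-(\alpha-o(1))n}$, and this is attained for a dictator function.
\item[] {\bf Section \ref{sec:trained}:} Trained networks. Both sides of the threshold are deduced from Section \ref{sec:untrained}.
\item[] {\bf Section \ref{sec:open}:} Open problems.
\end{itemize}

\section{Noise sensitivity and noise stability during training}\label{sec:notions}

Let $\omega$ be uniform on $\Omega$, and obtain $\omega^\epsilon$ from it by flipping each bit independently with probability $\epsilon$. We use two notions from \cite{JSZ}.

\begin{definition}
Let $f_n:\Omega\to\{-1,1\}$ be random functions, independent of $(\omega,\omega^\epsilon)$. They are \textbf{quenched quantitatively noise sensitive (QNS) at level $\{\epsilon_n\}$} if
\[
\Cov\big(f_n(\omega),f_n(\omega^{\epsilon_n})\mid f_n\big)\to0\quad\mbox{in probability}.
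\]
They are \textbf{noise stable} if $\lim_{\epsilon\to0}\limsup_n\Pb(f_n(\omega)\ne f_n(\omega^\epsilon))=0$.
\end{definition}

Let $\Pi$ be the Gaussian law of the weights. Almost surely no neuron takes the sign of zero, so $F_t$ and $f$ are odd on $\Omega$. For a teacher $g=g_n:\Omega\to\{-1,1\}$, write
\[
\langle f,g\rangle=\E_\omega[f(\omega)g(\omega)],\qquad \err(f)=\Pb_\omega(f(\omega)\neq g(\omega))=\frac{1-\langle f,g\rangle}{2}.
\]

\begin{definition}
The \textbf{data} are i.i.d.\ uniform points $X_1,X_2,\ldots$ of $\Omega$. Let $\mathcal I_m$ be the set of weights for which $f(X_a)=g(X_a)$ for all $a\le m$, and let $\Pi_m=\Pi(\,\cdot\mid\mathcal I_m)$. (If $\Pi(\mathcal I_m)=0$, put $\Pi_m=\Pi$.) The \textbf{network trained on $m$ examples} is obtained by drawing the data and then drawing the weights from $\Pi_m$.
\end{definition}

\begin{definition}
A weighted majority is a function $\chi(\omega)=\sign(\theta\cdot\omega)$ with $\theta\cdot\omega\ne0$ on $\Omega$. The teacher is \textbf{narrow} if $g=\psi(\chi_1,\ldots,\chi_r)$, where the $\chi_j$ are weighted majorities, $\psi$ is an odd Boolean function, and $r$ does not depend on $n$.
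\end{definition}

Thus any network of sign neurons without biases or ties whose first layer has $r$ neurons is a narrow teacher. No margin is assumed. By a theorem of Peres \cite{Peres}, every weighted majority satisfies $\Pb(\chi(\omega)\ne\chi(\omega^\epsilon))\le C\sqrt\epsilon$ with $C$ absolute. Hence, for a narrow teacher and any fixed $f$,
\begin{equation}\label{eq:stable}
\Pb(f(\omega)\ne f(\omega^\epsilon))\le 2\,\err(f)+Cr\sqrt\epsilon .
\end{equation}

Our assumption on the depth is
\begin{equation}\label{eq:depth}
\frac{T}{\log^2n}\to\infty\qquad\mbox{and}\qquad\frac{\log T}{n}\to0 .
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:depth}, let $h=h_n$ be odd, and fix $\xi\in(0,1)$. Let $m^*$ be as in \eqref{eq:alpha}.
\begin{itemize}
\item[(i)] Let the teacher be arbitrary, and let $A=A_n$ be any measurable set of weights, chosen without seeing the data. With probability tending to $1$, the data are such that
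\[
|\Pi_m(A)-\Pi(A)|\le 1/n\qquad\mbox{for all } m\le(1-\xi)m^*.
\]
In particular, the network trained on $m_n\le(1-\xi)m^*$ examples is quenched QNS at every level $1/2\ge\epsilon_n\downarrow0$ with $n\epsilon_n\to\infty$, and $\err(f)\to1/2$ in probability.
\item[(ii)] Let the teacher be narrow and let $\delta>0$. There is $c>0$ such that, with probability tending to $1$, the data are such that
\[
\Pi_m(\err(f)>\delta)\le e^{-cm}\qquad\mbox{for all } m\ge(1+\xi)m^*.
\]
In particular, the network trained on $m_n\ge(1+\xi)m^*$ examples is noise stable, and $\err(f)\to0$ in probability.
\end{itemize}
\end{theorem}

\noindent{\bf Notation.} Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line, and estimates are claimed for all sufficiently large $n$. Standard facts on nets and concentration can be found in \cite{Ver}. We put
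\[
J(s)=\frac{s-1-\log s}{2},\qquad H(z)=\sqrt{\frac2\pi}\int_0^ze^{-y^2/2}\,dy,
\]
so that $H(z)$ is the mean of the sign of an $N(z,1)$ variable. Let $s_*>\pi/2$ attain the minimum in \eqref{eq:alpha}; numerically $s_*\approx2.221$. Taking $s=2$ in \eqref{eq:alpha} shows that $\alpha<0.65$.

\section{Untrained networks}\label{sec:untrained}

\begin{theorem}\label{th:prior}
Assume \eqref{eq:depth} and let $h$ be odd.
\begin{itemize}
\item[(i)] Fix $0<\alpha'<\alpha$ and $d>0$. For large $n$ and every $g:\Omega\to\{-1,1\}$,
\[
\Pi\big(|\langle f,g\rangle|\ge n^{-d}\big)\le n^{-\alpha'n}.
\]
\item[(ii)] There is a set of weights $\mathcal A$ with $\Pi(\mathcal A)\ge n^{-(\alpha+o(1))n}$ such that $\Pi(f(x)\ne x(1)\mid\mathcal A)\le n^{-10}$ for every $x\in\Omega$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under the same assumptions, for fixed $0<\epsilon<1/2$ and $0<\delta<1-2\epsilon$,
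\[
\Pi\Big(\Cov\big(f(\omega),f(\omega^\epsilon)\mid f\big)\ge\delta\Big)=n^{-(\alpha+o(1))n}.
\]
\end{corollary}

\begin{proof}
In terms of Fourier coefficients, the covariance is $\sum_{S\ne\emptyset}(1-2\epsilon)^{|S|}\hat f(S)^2$. Choose an integer $d$ with $(1-2\epsilon)^d<\delta/2$. If the covariance is at least $\delta$, one of the at most $n^d$ coefficients with $1\le|S|\le d$ exceeds $n^{-d}$ in absolute value, so (i) gives the upper bound. The lower bound follows from (ii) and Markov's inequality, since the covariance of $x\mapsto x(1)$ is $1-2\epsilon$.
\end{proof}

The proof of (i) has three parts. We first show that a collapse, in which many inputs are sent close to a common direction, has probability at most $n^{-(\alpha-o(1))n}$. Next we show that the product of the outputs at $k$ inputs, with $k$ a small multiple of $n$, has extremely small expectation on the event that these inputs stay apart. Finally we combine the two in a modified $k$-th moment of $\langle f,g\rangle$.

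For two inputs, \cite{JSZ} studies the Markov chain given by their number of disagreements. Its analogue for $k$ inputs is the chain of Gram matrices. Let $x^1,\ldots,x^k\in\R^n$ have norm $\sqrt n$. Their \emph{Gram matrix} is $K(a,b)=x^a\cdot x^b/n$. We call the vectors, or $K$, \emph{$\gamma$-separated} if $|K(a,b)|\le\gamma$ for all $a\ne b$. The vectors
\[
S_i=\big(F_1(x^1)(i),\ldots,F_1(x^k)(i)\big),\qquad i=1,\ldots,n,
\]
are independent copies of $S=\sign(G)$, where $G\sim N(0,K)$. So the joint law of the images depends only on $K$, and their Gram matrix is $K'=\frac1n\sum_iS_iS_i^{\top}$.

We use the following form of the Brascamp--Lieb inequality, due to Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}. Let $G^1,\ldots,G^j$ be jointly Gaussian centred vectors whose joint covariance matrix is at most $p$ times its block diagonal part, in the positive semidefinite order. Then, for nonnegative measurable $\varphi_l$,
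\begin{equation}\label{eq:BL}
\E\prod_{l=1}^j\varphi_l(G^l)\le\prod_{l=1}^j\big(\E[\varphi_l(G^l)^p]\big)^{1/p}.
\end{equation}

\begin{lemma}\label{lem:gram}
The following hold.
\begin{itemize}
\item[(i)] $\E e^{v\cdot S}\le e^{\|K\||v|^2/2}$ for all $v\in\R^k$.
\item[(ii)] If $K$ is $\gamma$-separated, then $\E K'=\frac2\pi K+(1-\frac2\pi)I+R$, where $\|R\|\le\gamma(\|K\|-1)$.
\item[(iii)] For every $\eta\in(0,1)$ there is $c>0$ such that $\Pb(\|K'-\E K'\|>\eta\|K\|)\le e^{-cn}$ whenever $k\le cn$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:BL} with $p=\|K\|$, we have $\E e^{v\cdot S}\le\prod_a\cosh(pv_a)^{1/p}$, which gives (i). For (ii), recall that $\E K'(a,b)=\frac2\pi\arcsin K(a,b)$. Thus $R$ has zero diagonal and $|R(a,b)|\le|K(a,b)|^3\le\gamma K(a,b)^2$ for $a\ne b$. Since $\sum_bK(a,b)^2=K^2(a,a)\le\|K\|$, the absolute row sums of the symmetric matrix $R$ are at most $\gamma(\|K\|-1)$. Part (iii) follows from (i) and Bernstein's inequality, applied to $v^\top K'v$ for each $v$ in a $1/4$-net of the unit sphere with at most $9^k$ points.
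\end{proof}

\noindent{\bf Remark.} A version of (i) that depends on the condition number of $K$ appears in \cite[Lemma 4.5]{BK}. We need the bound in terms of $\|K\|$, and its numerical constant matters in the next lemma.

\subsection{Collapse is rare}

The next lemma is where $\alpha$ enters. It plays the role of the tail exponent for products of random matrices in Kesten's theory \cite{Kes}.

\begin{lemma}\label{lem:growth}
For every $\alpha'\in(0,\alpha)$ there is $\gamma\in(0,1/2)$ such that the following holds for large $n$. If $k\le n/\log n$, $K$ is $\gamma$-separated and $\Lambda=\max(\|K\|,1/\gamma)$, then
\[
\E\|K'\|^{\alpha'n}\le\tfrac12\Lambda^{\alpha'n}.
\]
\end{lemma}

\begin{proof}
Put $s=1+2\alpha'$ and $\tau=1-1/s=2\alpha'/s$. Since $s<2.3$, we have $\tau<2/\pi$. Define $\eta$ by
\[
3\eta=J(s)-\alpha'\log(2s/\pi).
\]
Then $\eta>0$. This is clear if $s\le\pi/2$, and follows from \eqref{eq:alpha} otherwise.

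For a unit vector $v$, let $Y=\sqrt{\pi/(2\Lambda)}\,v\cdot S$ and $Y_0=v\cdot G/\sqrt\Lambda$. The variable $Y_0$ is centred Gaussian with variance at most $1$. As $\E[SG^\top]=\sqrt{2/\pi}\,K$, Lemma \ref{lem:gram}(ii) gives
\[
\E(Y-Y_0)^2=\frac{\pi}{2\Lambda}v^\top\Big(\E K'-\frac2\pi K\Big)v\le\frac{\pi}{2\Lambda}(1+\gamma\Lambda)\le\pi\gamma .
\]
By Lemma \ref{lem:gram}(i), $\E e^{\lambda Y}\le e^{\pi\lambda^2/4}$ for all $\lambda$. Averaging over $\lambda\sim N(0,\tau')$ yields $\E e^{\tau'Y^2/2}\le(1-\pi\tau'/2)^{-1/2}$ for $\tau<\tau'<2/\pi$. So the variables $e^{\tau Y^2/2}$ are uniformly integrable over all choices of $k,K,v$ and $\gamma$. It follows that for small enough $\gamma$, depending only on $\alpha'$,
\[
\E e^{\tau Y^2/2}\le e^\eta(1-\tau)^{-1/2}=e^\eta\sqrt s .
\]
Now $v^\top K'v/\Lambda=2y/\pi$, where $y$ is the average of $n$ independent copies of $Y^2$. Using $y\le(s/e)e^{y/s}$, we obtain
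\[
\E\Big(\frac{v^\top K'v}{\Lambda}\Big)^{\alpha'n}\le\Big(\frac{2s}{\pi e}\Big)^{\alpha'n}(e^\eta\sqrt s)^n=e^{-2\eta n}.
\]
There is a net of $e^{O(k)}=e^{o(n)}$ unit vectors over which $\|K'\|\le e^\eta\max_vv^\top K'v$. Summing over the net and using $\alpha'<1$ proves the lemma.
\end{proof}

Separation cannot be assumed to last, since two given inputs can be brought close together with probability $e^{-O(n)}$. We therefore discard inputs that come close to each other, and show that few are discarded.

\begin{proposition}\label{prop:collapse}
Assume $\log T=o(n)$ and fix $D>0$. Let $\mathcal B$ be the set of weights for which there are $t\le T$ and $x\in\Omega$ with
\[
\Pb_\omega\big(|x\cdot F_t(\omega)|>n/10\big)>n^{-D}.
\]
Then $\Pi(\mathcal B)\le n^{-(\alpha-o(1))n}$.
\end{proposition}

\begin{proof}
Fix $\alpha'\in(0,\alpha)$ and take $\gamma$ from Lemma \ref{lem:growth}. Put $k=\lfloor n/\log^2n\rfloor$ and $L=k/\log^2n$. Fix inputs $\omega^1,\ldots,\omega^k$, let $K_t$ be the Gram matrix of their images under $F_t$, and suppose that $\|K_0-I\|\le\gamma$.

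Let $U_0=\{1,\ldots,k\}$. Given $U_t$, join distinct $a,b\in U_t$ if $|K_{t+1}(a,b)|>\gamma$, and choose a maximal matching of this graph by some fixed rule. Let $M_{t+1}$ be its number of edges, and delete their endpoints from $U_t$ to get $U_{t+1}$. By maximality, the principal submatrix $K_t[U_t]$ is $\gamma$-separated for every $t$.

Put $\Lambda_t=\max(\|K_t[U_t]\|,1/\gamma)$. Then $\Lambda_0=1/\gamma$, and Lemma \ref{lem:growth} gives $\E\Lambda_{t+1}^{\alpha'n}\le\frac12\E\Lambda_t^{\alpha'n}+\gamma^{-\alpha'n}$. Hence $\E\Lambda_t^{\alpha'n}\le2\gamma^{-\alpha'n}$ for all $t$, and
\begin{equation}\label{eq:top}
\Pb\Big(\max_{t\le T}\Lambda_t>L\Big)\le2T(\gamma L)^{-\alpha'n}=n^{-(\alpha'-o(1))n}.
\end{equation}

Next condition on the first $t$ layers, and suppose that $\Lambda_t\le L$. Fix $j$ disjoint pairs $(a_l,b_l)$ in $U_t$ and signs $\sigma_l$. With $S$ the sign vector corresponding to $K_t$, put $V=\sum_l\sigma_lS(a_l)S(b_l)$. Each term has mean at most $\frac2\pi\arcsin\gamma\le2\gamma/3$. Apply \eqref{eq:BL} with the pairs as blocks and $p=2L$, which is allowed since each $2\times2$ diagonal block is at least $I/2$. Together with Hoeffding's lemma, this gives $\E e^{\lambda(V-\E V)}\le e^{jL\lambda^2}$. By Chernoff's bound, the average of $n$ copies of $V$ exceeds $\gamma j$ with probability at most $e^{-4\beta j}$, where
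\[
\beta=\frac{\gamma^2n}{144L}\gg\log n .
\]
There are at most $(2k^2)^j$ choices of pairs and signs. So $\Pb(M_{t+1}\ge j)\le e^{-3\beta j}$, and $\E e^{2\beta M_{t+1}}\le2$. Hoeffding's inequality for single pairs also gives $\Pb(M_{t+1}\ge1)\le k^2e^{-\gamma^2n/18}$. By Cauchy--Schwarz, $\E e^{\beta M_{t+1}}\le1+e^{-cn}$. Iterating this conditional estimate over the layers, we find
\begin{equation}\label{eq:discard}
\Pb\Big(\sum_{t<T}M_{t+1}\one_{\{\Lambda_t\le L\}}\ge\frac k4\Big)\le(1+e^{-cn})^Te^{-\beta k/4}\le2e^{-cn\log^2n}.
\end{equation}

Outside the events in \eqref{eq:top} and \eqref{eq:discard}, for every $t\le T$ and $x\in\Omega$ we have
\[
|U_t|\ge\frac k2\qquad\mbox{and}\qquad\sum_{a\in U_t}\Big(\frac{x\cdot F_t(\omega^a)}{n}\Big)^2\le L<\frac k{200}.
\]
Let $\mathcal C$ be the event that, for some $t\le T$ and $x\in\Omega$, we have $|x\cdot F_t(\omega^a)|>n/10$ for all $a\le k$. We have shown that $\Pb(\mathcal C)\le n^{-(\alpha'-o(1))n}$, uniformly over inputs with $\|K_0-I\|\le\gamma$.

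Finally, let the inputs be i.i.d.\ uniform. Lemma \ref{lem:gram}(iii) with $K=I$ shows that $\|K_0-I\|\le\gamma$ except with probability $e^{-cn}$. For any weights in $\mathcal B$, the probability over the inputs that both this and $\mathcal C$ occur is at least $n^{-Dk}-e^{-cn}=e^{-o(n)}$. By Fubini's theorem, $\Pi(\mathcal B)\le n^{-(\alpha'-o(1))n}$. Since $\alpha'<\alpha$ was arbitrary, we are done.
\end{proof}

\subsection{Separated inputs forget their signs}

In this subsection $\gamma\in(0,1/10)$ is a new, absolute constant, which is chosen in the proof of Lemma \ref{lem:one}. The constant $\kappa_0>0$ is then taken small enough in terms of $\gamma$. Put $\ell=\lceil20\log n\rceil$.

Parts (ii) and (iii) of Lemma \ref{lem:gram}, with $\eta=\gamma/20$, show that for at most $\kappa_0n$ vectors with a $\frac1{10}$-separated Gram matrix $K$,
\begin{equation}\label{eq:relax}
\|K'-I\|\le\frac34\|K-I\|+\frac\gamma{20}\qquad\mbox{except with probability }e^{-cn}.
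\end{equation}
In particular, the property $\|K-I\|\le\gamma/2$ persists through $\ell$ layers except with probability $e^{-cn}$.

We first show that one input forgets its sign, even given the trajectories of all the others. The proof is a contraction estimate for the discrete gradient, in the spirit of Bakry and \'Emery \cite{BE}.

\begin{lemma}\label{lem:one}
Let $N\le\kappa_0n$, and let $x^1,\ldots,x^N\in\R^n$ have norm $\sqrt n$ and a Gram matrix with $\|K-I\|\le\gamma/2$. Put $Y=(F_\ell(x^1),\ldots,F_\ell(x^N))$. Let $\phi,\phi':\Omega^N\to[-1,1]$, where $\phi$ is odd in its last argument and $\phi'$ does not depend on that argument. Then
\[
|\E[\phi(Y)\phi'(Y)]|\le\frac12\big(\E[\phi(Y)^2]\,\E[\phi'(Y)^2]\big)^{1/2}+e^{-cn}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning on the other inputs.} Let $P_t$ be the orthogonal projection onto the span of $F_t(x^1),\ldots,F_t(x^{N-1})$. We may generate the weights successively as
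\[
W_{t+1}=W'_{t+1}P_t+W''_{t+1}(I-P_t),
\]
where all the $W'_t$ and $W''_t$ are independent standard Gaussian matrices. The trajectories of the first $N-1$ inputs, and hence all $P_t$, are determined by $W'$. Put $A_t=W'_{t+1}P_t$. Except with probability $e^{-cn}$, the following hold.
\begin{itemize}
\item[(a)] For $0\le t<\ell$, $\|A_t\|\le(1+\gamma)\sqrt n$ and every row of $A_t$ has norm at most $\gamma\sqrt n$.
\item[(b)] For $1\le t\le\ell$, every diagonal entry of $P_t$ is at most $\gamma^2$.
\end{itemize}
Indeed, (a) follows from the usual Gaussian norm bounds, as $P_t$ has rank at most $\kappa_0n$. For (b), the spanning vectors have entries $\pm1$, and by \eqref{eq:relax} their Gram matrix is at least $I/2$. This gives $P_t(j,j)\le2N/n$.

Fix $W'$ satisfying (a) and (b). Then $y_t=F_t(x^N)$ is a Markov chain, and its transitions commute with $x\mapsto-x$. Let
\[
D_t=\{x\in\R^n:|x|^2=n,\ |P_tx|\le\gamma\sqrt n\}.
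\]
Given $y_t=x\in D_t$, the coordinates of $y_{t+1}$ are independent, with means
\[
\mu_i(x)=H(z_i(x)),\qquad\mbox{where}\quad z(x)=\frac{A_tx}{\sigma(x)},\quad\sigma(x)=\sqrt{n-|P_tx|^2}.
\]
The same formula applies whenever $\sigma(x)>0$.

\smallskip
\emph{Step 2: the chain stays in $D_t$.} We have $x^N\in D_0$, because $|P_0x^N|^2/n\le(\gamma/2)^2/(1-\gamma/2)$. For $x\in D_t$, (a) and $|H'|\le\sqrt{2/\pi}$ give $|\mu(x)|\le0.9\gamma\sqrt n$. Moreover, if a random $y\in\Omega$ has independent coordinates, then
\begin{equation}\label{eq:stay}
|\E y|\le0.9\gamma\sqrt n\quad\Longrightarrow\quad\Pb(y\notin D_{t+1})\le5^Ne^{-\gamma^2n/800}\le e^{-cn}.
\end{equation}
This is Hoeffding's inequality for $v\cdot(y-\E y)$, with $v$ in a $1/2$-net of the unit sphere of the range of $P_{t+1}$.

\smallskip
\emph{Step 3: the gradient contracts.} Let $u:\Omega\to[-1,1]$ be odd, and let $u_t(x)$ be the expectation of $u(y_\ell)$ for the chain started from $y_t=x$. Each $u_t$ is odd. Write $x^{(j)}$ for $x\in\Omega$ with bit $j$ flipped, and put
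\[
\Gamma_t(x)=\frac14\sum_{j=1}^n\big(u_t(x^{(j)})-u_t(x)\big)^2\le n .
\]
We claim that, for small enough $\gamma$,
\begin{equation}\label{eq:gradient}
\Gamma_t(x)\le\frac34\,\E[\Gamma_{t+1}(y_{t+1})\mid y_t=x]\qquad(1\le t<\ell,\ x\in D_t\cap\Omega).
\end{equation}
We drop the index $t$ from $A_t$ and $P_t$. In this step the constants $C$ do not depend on $\gamma$.

Let $\Delta$ be the matrix whose column $j$ is
\[
z(x^{(j)})-z(x)=-\frac{2x(j)}{\sigma(x^{(j)})}Ae_j+\beta_jAx,\qquad\beta_j=\frac1{\sigma(x^{(j)})}-\frac1{\sigma(x)} .
\]
Since $|Px^{(j)}|^2-|Px|^2=-4x(j)(Px)(j)+4P(j,j)$, we have $\sigma(x^{(j)})^2\ge(1-2\gamma^2)n$ and
\[
|\beta_j|\le Cn^{-3/2}\big(|(Px)(j)|+P(j,j)\big).
\]
Hence the vector $\beta$ has norm at most $C\gamma/n$. Also $|Ax|=|APx|\le2\gamma n$, so the matrix with columns $\beta_jAx$ has norm at most $C\gamma^2$. By (a) and (b), $|Ae_j|=|APe_j|\le2\gamma\sqrt n$. We conclude that $\|\Delta\|\le2+C\gamma$, and that all rows and columns of $\Delta$ have norm at most $C\gamma$.

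Now define
\[
B_{ij}=\frac{\mu_i(x^{(j)})-\mu_i(x)}{\sqrt{1-\mu_i(x)^2}}.
\]
Comparing the Gaussian measure of a square with that of its circumscribed disc gives $H(z)^2\le1-e^{-z^2}$, that is, $H'(z)\le\sqrt{2/\pi}\sqrt{1-H(z)^2}$. Since $1-H(z)^2\ge ce^{-z^2/2}/(1+|z|)$, we also have $|H''(z')|\le C\sqrt{1-H(z)^2}$ whenever $|z'-z|\le1$. Taylor's formula therefore gives
\[
|B_{ij}-d_i\Delta_{ij}|\le C\Delta_{ij}^2\qquad\mbox{for some }0\le d_i\le\sqrt{2/\pi}.
\]
The matrix of errors has absolute row and column sums at most $C\gamma^2$, and hence norm at most $C\gamma^2$. Thus $\|B\|\le2\sqrt{2/\pi}+C\gamma$, and the columns of $B$ have norm at most $C\gamma$.

Expand $u_{t+1}(y)$ in the functions $\prod_{i\in S}(y(i)-\mu_i(x))/\sqrt{1-\mu_i(x)^2}$, for $S\subseteq\{1,\ldots,n\}$, and call the coefficients $\hat u(S)$. These functions are an orthonormal basis for the law of $y_{t+1}$ given $y_t=x$. Taking expectations given $y_t=x^{(j)}$ shows that
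\[
u_t(x^{(j)})-u_t(x)=\sum_{S\ne\emptyset}\hat u(S)\prod_{i\in S}B_{ij}.
\]
Consequently $4\Gamma_t(x)\le\|\Sigma\|\,\Var(u_{t+1}(y_{t+1})\mid y_t=x)$, where $\Sigma_{jl}=\sum_{S\ne\emptyset}\prod_{i\in S}B_{ij}B_{il}$. In the positive semidefinite order,
\[
\Sigma\le\sum_{p\ge1}\frac{(B^\top B)^{\circ p}}{p!},
\]
where $\circ$ denotes the entrywise product. This is because the additional terms on the right, which have a repeated index $i$, are positive semidefinite. Schur's inequality $\|M\circ M'\|\le\|M\|\max_jM'_{jj}$ for positive semidefinite matrices now gives
\[
\|\Sigma\|\le\|B\|^2e^{C\gamma^2}\le8/\pi+C\gamma .
\]
Choose $\gamma$ so that this is at most $3$. By the Efron--Stein inequality, the variance above is at most $\E[\Gamma_{t+1}(y_{t+1})\mid y_t=x]$. This proves \eqref{eq:gradient}.

\smallskip
\emph{Step 4: conclusion.} Iterating \eqref{eq:gradient} and using \eqref{eq:stay}, we get $\Gamma_1\le(3/4)^{\ell-1}n+4ne^{-cn}\le n^{-2}$ on $D_1\cap\Omega$. For $0\le s\le1$, let $\E_s$ denote expectation under the product measure on $\Omega$ with mean $s\mu(x^N)$. By Cauchy--Schwarz and \eqref{eq:stay},
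\[
\Big|\frac{d}{ds}\E_s u_1\Big|\le(n\,\E_s\Gamma_1)^{1/2}\le\frac14 .
\]
Since $u_1$ is odd, $\E_0u_1=0$. Hence $|\E u(y_\ell)|\le1/4$ for every odd $u$ bounded by $1$. In other words, the law $\nu$ of $y_\ell$ given $W'$ satisfies $\frac12\sum_y|\nu(y)-\nu(-y)|\le1/4$. For any odd real function $\varphi$ on $\Omega$, Cauchy--Schwarz then gives
\[
\Big|\sum_y\nu(y)\varphi(y)\Big|=\frac12\Big|\sum_y(\nu(y)-\nu(-y))\varphi(y)\Big|\le\frac12\Big(\sum_y\nu(y)\varphi(y)^2\Big)^{1/2}.
\]
So $|\E[\phi(Y)\mid W']|\le\frac12\E[\phi(Y)^2\mid W']^{1/2}$ whenever (a) and (b) hold. As $\phi'(Y)$ is a function of $W'$, one more application of Cauchy--Schwarz proves the lemma.
\end{proof}

A gain from one input is far too small for our purpose, and we need a constant factor from each of them. The inputs interact through the weights, so the gains cannot simply be multiplied. We get around this by giving each input a twin. The idea is related to the use of eigenvalue multiplicity by Sarnak and Xue \cite{SX}.

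Call $\Psi:\Omega^k\to\R$ \emph{totally odd} if it is odd in each of its $k$ arguments. Define
\[
Q\Psi(x^1,\ldots,x^k)=\one\{x^1,\ldots,x^k\mbox{ are }\tfrac1{10}\mbox{-separated}\}\;\E\,\Psi(F_1(x^1),\ldots,F_1(x^k)).
\]
The operator $Q$ preserves total oddness and does not increase the supremum norm.

\begin{lemma}\label{lem:many}
Fix $\kappa\in(0,\kappa_0/2]$ and let $k=2\lfloor\kappa n/2\rfloor$. There is $c=c(\kappa)>0$ such that $\|Q^{2\ell}\Psi\|_\infty\le e^{-cn}\|\Psi\|_\infty$ for every totally odd $\Psi$.
\end{lemma}

\begin{proof}
Let $\|\Psi\|_\infty=1$, and consider first a tuple whose Gram matrix satisfies $\|K-I\|\le\gamma/4$. The matrix
\[
\tilde K=\begin{pmatrix}K&K-I\\K-I&K\end{pmatrix}
\]
has unit diagonal and $\|\tilde K-I\|\le\gamma/2$. It is therefore the Gram matrix of $2k$ vectors $x^{a,i}\in\R^n$, with $1\le a\le k$ and $i\in\{0,1\}$. Since $K-I$ has zero diagonal, every selection $(x^{1,i_1},\ldots,x^{k,i_k})$ has Gram matrix $K$, and exchanging $x^{a,0}$ with $x^{a,1}$ for a single $a$ leaves $\tilde K$ unchanged.

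Put $Y^{a,i}=F_\ell(x^{a,i})$ and, for $0\le j\le k$,
\[
\Psi_j=2^{-j}\sum_{i_1,\ldots,i_j\in\{0,1\}}\Psi(Y^{1,i_1},\ldots,Y^{j,i_j},Y^{j+1,0},\ldots,Y^{k,0}).
\]
Then $\Psi_j=\frac12(\Psi_{j-1}+\Psi'_{j-1})$, where $\Psi'_{j-1}$ is $\Psi_{j-1}$ with $Y^{j,1}$ in place of $Y^{j,0}$. These two variables have the same law. Moreover, $\Psi'_{j-1}$ is odd in $Y^{j,1}$, while $\Psi_{j-1}$ does not depend on it. By Lemma \ref{lem:one},
\[
\E\Psi_j^2=\frac12\E\Psi_{j-1}^2+\frac12\E[\Psi_{j-1}\Psi'_{j-1}]\le\frac34\E\Psi_{j-1}^2+e^{-cn}.
\]
Thus $\E\Psi_k^2\le(3/4)^k+4e^{-cn}$. But $\E\Psi_k=\E\Psi(F_\ell(x^1),\ldots,F_\ell(x^k))$, because every selection has Gram matrix $K$. By \eqref{eq:relax}, the separation conditions in $Q^\ell$ change this expectation by at most $e^{-cn}$. So $|Q^\ell\Psi|\le e^{-cn}$ at all tuples with $\|K-I\|\le\gamma/4$.

Now start from any tuple. By \eqref{eq:relax}, except with probability $e^{-cn}$, either separation fails at one of the times $0,\ldots,\ell-1$, or the Gram matrix at time $\ell$ is within $(3/4)^\ell k+\gamma/5\le\gamma/4$ of $I$. Writing $Q^{2\ell}\Psi=Q^\ell(Q^\ell\Psi)$ finishes the proof.
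\end{proof}

\subsection{Correlation with a given function}

\begin{proof}[Proof of Theorem \ref{th:prior}(i)]
Choose $\alpha''\in(\alpha',\alpha)$ and then $\kappa\in(0,\kappa_0/2]$ with $d\kappa<\alpha''-\alpha'$. Let $k=2\lfloor\kappa n/2\rfloor$ and $T'=\min(T,n)$. Given the weights, say that $\omega,\omega'\in\Omega$ \emph{conflict} if $|F_t(\omega)\cdot F_t(\omega')|>n/10$ for some $T-T'\le t<T$. With $\omega^1,\ldots,\omega^k$ i.i.d.\ uniform, define two functions of the weights,
\[
z=\langle f,g\rangle,\qquad Z=\E_{\omega^1,\ldots,\omega^k}\Big[\prod_{a=1}^kf(\omega^a)g(\omega^a)\prod_{a<b}\one\{\omega^a,\omega^b\mbox{ do not conflict}\}\Big].
\]
Without the indicators, $Z$ would equal $z^k$. The function $\Psi(y^1,\ldots,y^k)=\prod_ah(y^a)$ is totally odd. Condition on the inputs and on the first $T-T'$ layers, and apply Lemma \ref{lem:many}. Since $T'/\log^2n\to\infty$,
\begin{equation}\label{eq:EZ}
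|\E Z|\le\|Q^{T'}\Psi\|_\infty\le e^{-cn\lfloor T'/(2\ell)\rfloor}\le n^{-n}.
\end{equation}

We next compare $Z$ with $z^k$ by a cluster expansion. Put $q=n^{1-D}$ and $\zeta=k\sqrt q$, where the constant $D$ is so large that $5k\zeta\le n^{-d-2/\kappa}$. Fix weights outside the set $\mathcal B$ of Proposition \ref{prop:collapse}. Then every input conflicts with at most a fraction $q$ of all inputs.

Let $\mathcal G$ be the graph of conflicts on $\{1,\ldots,k\}$. The product of the indicators in $Z$ equals $\sum_E(-1)^{|E|}$, where $E$ ranges over all sets of edges of $\mathcal G$. Group the terms according to the set $U$ of endpoints of $E$. Inputs with index outside $U$ can be integrated out, so
\[
Z=\sum_Uz^{k-|U|}\,\E\Big[\prod_{a\in U}f(\omega^a)g(\omega^a)\sum_{E\text{ with endpoint set }U}(-1)^{|E|}\Big].
\]
Penrose's inequality \cite{Pen} says that, in any finite graph, the sum of $(-1)^{|E|}$ over connected spanning edge sets $E$ is at most the number of spanning trees in absolute value. Apply it to each block of the partition of $U$ into connected components of $E$. The inner sum above is then bounded in absolute value by the number of forests in $\mathcal G$ with vertex set $U$ and no isolated vertex. There are at most $k^{|U|}$ possible forests on $U$. Each has at least $|U|/2$ edges, and removing leaves one at a time shows that it is contained in $\mathcal G$ with probability at most $q^{|U|/2}$. Hence
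\[
|Z-z^k|\le\sum_{U\ne\emptyset}|z|^{k-|U|}\zeta^{|U|}=(|z|+\zeta)^k-|z|^k .
\]
Recall that $k$ is even. If $|z|\ge4k\zeta$, this gives $Z\ge(2-e^{1/4})z^k\ge z^k/2$. Otherwise it gives $Z\ge-(5k\zeta)^k\ge-n^{-n}$. On $\mathcal B$ we use $Z\ge-1$. Taking expectations over the weights,
\[
\frac12n^{-dk}\,\Pi\big(\{|z|\ge n^{-d}\}\setminus\mathcal B\big)\le\E Z+n^{-n}+\Pi(\mathcal B)\le3n^{-\alpha''n},
\]
by \eqref{eq:EZ} and Proposition \ref{prop:collapse}. Thus $\Pi(|z|\ge n^{-d})\le7n^{(d\kappa-\alpha'')n}\le n^{-\alpha'n}$.
\end{proof}

\subsection{The cheapest way to collapse}

We begin with the cost of prescribing a single neuron. Let $0<|w|\le R$ with $R\ge1$, and let $V$ be a standard Gaussian vector in $\R^n$. Say that $V$ \emph{imitates} $w$ if the angle between them is at most $1/(2R\log n)$, and that it \emph{copies} $w$ if the angle is at most $1/(2R\sqrt n)$.

\begin{lemma}\label{lem:neuron}
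The vector $V$ imitates $w$ with probability at least $(CR\log n)^{-n}$ and copies $w$ with probability at least $(CR\sqrt n)^{-n}$. Let $x\in\Omega$ satisfy $|w\cdot x|\ge1$. If $V$ copies $w$, then $\sign(V\cdot x)=\sign(w\cdot x)$. Conditionally on $V$ imitating $w$, this equality fails with probability at most $e^{-c\log^2n}$.
\end{lemma}

\begin{proof}
A spherical cap of angle $\rho\le1/2$ has measure at least $(c\rho)^n$. Given that its direction is in this cap, $V$ is a positive multiple of $w/|w|+\rho'U$, where $0\le\rho'<2\rho$ and $U$ is a uniform unit vector orthogonal to $w$. The signs agree if $|U\cdot x|\le1/(2R\rho)$. We always have $|U\cdot x|\le\sqrt n$, and $\Pb(|U\cdot x|>\log n)\le e^{-c\log^2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prior}(ii)]
We define $\mathcal A$ layer by layer, together with unit vectors $u_t$ that depend only on $W_1,\ldots,W_t$. By oddness we may assume $x(1)=1$. We follow the correlation $\rho_t=u_t\cdot F_t(x)/\sqrt n$. Write $L=\log n$.

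Require the first $p=\lceil L^{1/2}\rceil$ rows of $W_1$ to imitate $e_1$, with $R=1$. This has probability $e^{-o(nL)}$. Put $u_1=(e_1+\cdots+e_p)/\sqrt p$. Then $\rho_1\ge L^{1/4}/\sqrt n$, except with conditional probability $e^{-cL^2}$.

In the following layers we put a condition on the standard Gaussian vector $v=W_{t+1}u_t$. There are two kinds of step.
\begin{itemize}
\item A \emph{strong step} requires $v_i\ge L^{0.4}$ for all $i$, and sets $u_{t+1}=(1,\ldots,1)/\sqrt n$. It has probability at least $e^{-nL^{0.8}}$.
\item A \emph{weak step} requires $s_*n\le|v|^2\le s_*n+n^{2/3}$ and $\sum_iv_i^4\le4s_*^2n$, and sets $u_{t+1}=v/|v|$. Under $N(0,s_*I)$ these conditions have probability tending to $1/2$. Comparing densities, a weak step has probability at least $e^{-nJ(s_*)-o(n)}$.
\end{itemize}
These probabilities do not depend on the earlier layers. So conditioning on later steps does not alter the law of earlier layers, and each $W_{t+1}$ remains standard Gaussian on the orthogonal complement of $u_t$.

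Given $v$ and the earlier layers, the bits of $F_{t+1}(x)$ are thus independent, with means $H(v_i\rho_t/\sqrt{1-\rho_t^2})$, read as $\sign(v_i)$ if $\rho_t=1$. By Hoeffding's inequality, $\rho_{t+1}$ is at least its conditional mean minus $L^{0.55}/\sqrt n$, except with probability $e^{-L^{1.1}/2}$. There will be $O(L)$ steps, and we assume that this exception never occurs.

Suppose that $\rho_t\ge\rho$, where $0<\rho<1$. In a strong step, the conditional mean of $\rho_{t+1}$ is at least $H(L^{0.4}\rho/\sqrt{1-\rho^2})$. In a weak step, since $H(z)\ge\sqrt{2/\pi}(z-z^3/6)$ for $z\ge0$, it is at least
\[
\frac{1}{|v|\sqrt n}\sum_i|v_i|H(|v_i|\rho)\ge\sqrt{\frac{2s_*}{\pi}}\,(1-C\rho^2)\,\rho .
\]

Begin with one strong step, which gives $\rho_2\ge L^{0.6}/\sqrt n$. As long as our lower bound $\rho$ lies between $L^{0.6}/\sqrt n$ and $L^{-0.1}$, a weak step multiplies it by $\sqrt{2s_*/\pi}\,(1-CL^{-0.05})$. So after a deterministic number
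\[
(1+o(1))\frac{\log n}{\log(2s_*/\pi)}
\]
of weak steps we have $\rho_t\ge L^{-0.1}$. A second strong step raises this to $1-L^{-2}$. After a third strong step, all bits equal $1$ except with probability $ne^{-L^2/2}$.

Finally, require that the remaining layers and $h$ send the string $(1,\ldots,1)$ to $1$. This has probability $1/2$, since $h$ is odd. The exceptional probabilities add up to less than $n^{-10}$, and
\[
-\log\Pi(\mathcal A)\le(1+o(1))\frac{J(s_*)}{\log(2s_*/\pi)}\,n\log n=(\alpha+o(1))\,n\log n .\qedhere
\]
\end{proof}

\section{Trained networks}\label{sec:trained}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Let $m\le(1-\xi)m^*$ and $\alpha'=(1-\xi/2)\alpha$. Then $m\le n^2$ and $2^mn^{-\alpha'n}\le n^{-\xi\alpha n/2}$. Put
\[
Z_m(A)=2^m\,\Pi(A\cap\mathcal I_m),\qquad\mathcal U=\{|\langle f,g\rangle|<n^{-10}\}.
\]
By Theorem \ref{th:prior}(i), $Z_m(A\setminus\mathcal U)\le n^{-\xi\alpha n/2}$ for all data. Taking expectations over the data,
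\[
\E Z_m(A\cap\mathcal U)=\int_{A\cap\mathcal U}(1+\langle f,g\rangle)^m\,d\Pi=\Pi(A)+O(n^{-8}).
\]
Two functions $f,f'$ both agree with $g$ at a uniform point with probability $\frac14(1+\langle f,g\rangle+\langle f',g\rangle+\langle f,f'\rangle)$. Apply Theorem \ref{th:prior}(i) once more, with $f'$ in the role of the given function. This gives
\begin{align*}
\E Z_m(A\cap\mathcal U)^2&=\iint_{(A\cap\mathcal U)^2}\big(1+\langle f,g\rangle+\langle f',g\rangle+\langle f,f'\rangle\big)^m\,d\Pi\,d\Pi\\
&\le\Pi(A)^2(1+3n^{-10})^m+(2+2n^{-10})^mn^{-\alpha'n}=\Pi(A)^2+O(n^{-8}).
\end{align*}
By Chebyshev's inequality, $|Z_m(A)-\Pi(A)|\le n^{-2}$ except with probability $O(n^{-4})$. The same holds with the set of all weights in place of $A$. Taking the ratio and a union bound over $m$ proves the first statement.

The untrained network is quenched QNS at every level $1/2\ge\epsilon_n\downarrow0$ with $n\epsilon_n\to\infty$ and $T/\log(1/\epsilon_n)\to\infty$, by \cite[Theorem 3.1(iii)]{JSZ}. The last condition follows from \eqref{eq:depth}. So the remaining claims follow by taking for $A$ the set where the covariance at level $\epsilon_n$ exceeds a given $\delta>0$, and then the set $\mathcal U$.
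\end{proof}

\subsection{Above the threshold}

Here we need a lower bound on $\Pi(\mathcal I_m)$. We compute the label in the first three layers at negligible cost, and then carry this one bit to the output by Theorem \ref{th:prior}(ii). This is why the threshold does not depend on the teacher. The first lemma provides a margin on most inputs.

\begin{lemma}\label{lem:margin}
For every weighted majority $\chi$ and every $\eta\in(0,1/2)$ there is $w\in\R^n$ with $|w|\le\exp(C\log^3(1/\eta))$ and $\Pb_\omega(\chi(\omega)\,w\cdot\omega<1)\le\eta$.
\end{lemma}

\begin{proof}
We use a theorem of De, Diakonikolas, Feldman and Servedio \cite[Theorem 7]{DDFS}. It says that if the Fourier coefficients of degree $0$ and $1$ of $\tilde\chi:\Omega\to[-1,1]$ are within Euclidean distance $\rho<1$ of those of $\chi$, then $\E|\chi-\tilde\chi|\le C\exp(-c\log^{1/3}(1/\rho))$.

By the minimax theorem,
\[
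\min_{|w|\le R}\E\big(2-\chi(\omega)\,w\cdot\omega\big)_+=\max_{\phi:\Omega\to[0,1]}\Big(2\,\E\phi(\omega)-R\,\big|\E[\phi(\omega)\chi(\omega)\omega]\big|\Big).
\]
As $\chi(\omega)\omega$ is even, we may take $\phi$ even. The expression on the right is nonpositive unless $|\E[\phi\chi\omega]|\le2/R$. In that case the theorem applies to the odd function $\tilde\chi=(1-\phi)\chi$ with $\rho=2/R$. It gives $\E\phi\le\eta/2$ when $R=\exp(C\log^3(1/\eta))$. So the minimum is at most $\eta$, and Markov's inequality finishes the proof.
\end{proof}

We also note that any odd Boolean function $\psi$ of $p$ bits $y$ can be computed by two layers. For each $v\in\{-1,1\}^p$ with $v(1)=1$, put $b_v=\sign(v\cdot y-(p-1)y(1))$. This equals $y(1)$ if $y=\pm v$, and $-y(1)$ otherwise. Hence
\begin{equation}\label{eq:circuit}
2\psi(y)=\sum_v\psi(v)\big(b_v+y(1)\big).
\end{equation}
The first layer computes the $b_v$ and repeats $y(1)$, and the second takes the sign of \eqref{eq:circuit}. The number of neurons and their norms are bounded in terms of $p$, and every sign is taken of a number of absolute value at least $1$.

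\begin{proposition}\label{prop:evidence}
Assume \eqref{eq:depth}, let the teacher be narrow, and fix $\eta>0$. With probability tending to $1$,
\[
\Pi(\mathcal I_m)\ge n^{-\alpha n}e^{-\eta m}\qquad\mbox{for all }m\ge m^*.
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $r$. We first treat $m\ge n^3$. The polyhedron $\{w:\chi_j(x)\,w\cdot x\ge1\mbox{ for all }x\in\Omega\}$ is nonempty and contains no line. So it has a vertex, and by Cramer's rule that vertex has norm at most $e^{Cn\log n}$. Let $r$ neurons of the first layer copy these vertices. In layers 2 and 3, copy the neurons of \eqref{eq:circuit}, so that the first bit of layer 3 is $g$. Let all neurons of layer 4 copy $e_1$. Then $F_4(x)=g(x)(1,\ldots,1)$ for all $x$, and $f=g$ with conditional probability $1/2$. By Lemma \ref{lem:neuron}, $\Pi(f=g)\ge e^{-Cn^2\log n}$, which suffices.

Since $\mathcal I_m$ decreases in $m$, it remains to prove the bound, with $\eta/2$ in place of $\eta$, for the numbers $m=2^i\lceil m^*\rceil\le2n^3$. Fix such an $m$ and put $\lambda=m/n\ge\frac12\log n$. By Lemma \ref{lem:margin}, there are $w_1,\ldots,w_r$ of norm at most $R=\exp(C\log^3\lambda)$ with $\Pb_\omega(\chi_j(\omega)\,w_j\cdot\omega<1)\le\lambda^{-5}$. Call $a\le m$ \emph{exceptional} if $\chi_j(X_a)\,w_j\cdot X_a<1$ for some $j$. Except with probability $r/\lambda$, there are at most $n\lambda^{-3}$ exceptional indices.

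Two more neurons will take care of them. Put
\[
u=\frac1n\sum_{a\text{ exceptional}}g(X_a)X_a,
\]
and let $u^{(b)}$ be the same sum with the term $a=b$ removed, if it is present. Except with probability $e^{-cm}$, the matrix with rows $X_1,\ldots,X_m$ has norm at most $C\sqrt m$. Then $u$ and all $u^{(b)}$ have norm at most $C/\lambda$. Since $u^{(b)}$ is independent of $X_b$, Hoeffding's inequality shows that, except with probability $1/n$, we have $|u^{(b)}\cdot X_b|\le|u^{(b)}|\log^{2/3}n$ for all $b\le m$. On these events $|u^{(b)}\cdot X_b|\le1/4$ for all $b$. The vectors $w_\pm=8u\pm4e_1$ then satisfy
\[
g(X_b)\,w_\pm\cdot X_b\ge2\quad\mbox{if $b$ is exceptional},\qquad\pm X_b(1)\,w_\pm\cdot X_b\ge2\quad\mbox{otherwise}.
\]
So the two new neurons both give the label at exceptional examples, and they disagree at all other examples. Summed over the values of $m$ under consideration, the probabilities that we have excluded are $O(1/\log n)$.

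Fix data with these properties. Require $r+2$ neurons of the first layer to imitate $w_1,\ldots,w_r,w_+,w_-$, and call their outputs $y_1,\ldots,y_r,y_+,y_-$. In layers 2 and 3, imitate the neurons of \eqref{eq:circuit} for the odd function
\[
\sign\big(\psi(y_1,\ldots,y_r)+y_++y_-\big),
\]
with the result in the first bit of layer 3. Require layers $4,\ldots,T$ to lie in the set $\mathcal A$ of Theorem \ref{th:prior}(ii) for depth $T-3$. Conditionally on all this, the layers are still independent from one of these groups to the next, and each example is misclassified with probability at most $2n^{-10}$. Thus $\mathcal I_m$ has conditional probability at least $1/2$, and by Lemma \ref{lem:neuron},
\[
-\log\Pi(\mathcal I_m)\le(\alpha+o(1))\,n\log n+Cn(\log^3\lambda+\log\log n).
\]
Since $\lambda\ge\frac12\log n$, this is $\alpha n\log n+o(m)$, uniformly in $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
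Let $m\ge(1+\xi)m^*$. Then $n^{\alpha n}\le2^{m/(1+\xi)}$ and $n\log n\le2m$. A fixed $f$ fits the data with probability $(1-\err(f))^m$. Splitting according to whether $|\langle f,g\rangle|<1/n$ and using Theorem \ref{th:prior}(i), we get for any fixed $\alpha'\in(0,\alpha)$
\[
\E\,\Pi\big(\mathcal I_m\cap\{\err(f)>\delta\}\big)\le\Big(\frac{1+1/n}{2}\Big)^m+n^{-\alpha'n}e^{-\delta m}.
\]
After multiplication by $n^{\alpha n}e^{\eta m}$, the right hand side is at most
\[
\exp\Big(-m\Big(\frac{\xi\log2}{1+\xi}-\eta-\frac1n\Big)\Big)+\exp\big(-m(\delta-\eta-2(\alpha-\alpha'))\big).
\]
For small enough $\eta$ and $\alpha-\alpha'$, this is at most $e^{-2cm}$ for some $c>0$. By Markov's inequality and a union bound over $m$, with probability tending to $1$,
\[
\Pi\big(\mathcal I_m\cap\{\err(f)>\delta\}\big)\le e^{-cm}\,n^{-\alpha n}e^{-\eta m}\qquad\mbox{for all }m\ge(1+\xi)m^*.
\]
Dividing by the bound of Proposition \ref{prop:evidence} proves the first statement. Noise stability now follows from \eqref{eq:stable}.
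\end{proof}

\section{Open problems and research directions}\label{sec:open}

Theorem \ref{th:main} locates the transition for narrow teachers when training means conditioning. The following questions are not settled by it.

\begin{itemize}
\item What happens for $m=(1+o(1))m^*$? We do not know the width of the critical window, or whether the network changes between sensitive and stable several times inside it.

\item For a noise stable teacher that is not narrow, we only prove that the network does not become stable before $m^*$. If the teacher is partly explained by a few weighted majorities, is there a long intermediate phase in which the network is neither sensitive nor stable?

\item The condition $T\gg\log^2n$ is needed only in \eqref{eq:EZ}, and we expect that $T\gg\log n$ is enough. For $1\ll T\ll\log n$, it should be cheaper to keep a weak signal alive through all layers, with $s=\pi/2$, than to amplify it. This suggests a threshold at $n\min\{J(\pi/2)\,T,\ \alpha\log n\}/\log2$ whenever $T\to\infty$ and $\log T=o(n)$.

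\item Just above the threshold, the noise sensitive networks that fit the data have exponentially small posterior mass. Can a local algorithm, started from one of them, reach a noise stable network in polynomial time?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math.\ 1123, pages 177--206. Springer, 1985.

\bibitem{BK} R.~F. Barber and M.~Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann.\ Statist.}, 46, 2018. arXiv:1502.07641.

\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ.\ Math.\ IH\'ES}, 90:5--43, 1999.

\bibitem{Buz} G.~Buzaglo, I.~Harel, M.~Shpigel Nacson, A.~Brutzkus, N.~Srebro, and D.~Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In \emph{ICML}, 2024. arXiv:2402.06323.

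\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv.\ Math.}, 280:643--689, 2015. arXiv:1306.2410.

\bibitem{Das} A.~Das, S.~Gollapudi, R.~Kumar, and R.~Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.

\bibitem{DDFS} A.~De, I.~Diakonikolas, V.~Feldman, and R.~A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. \emph{J.\ ACM}, 61, 2014. Theorem numbering as in arXiv:1206.0985.

\bibitem{GS} C.~Garban and J.~E. Steif. \emph{Noise Sensitivity of Boolean Functions and Percolation}. Cambridge University Press, 2014.

\bibitem{Gy} G.~Gy\"orgyi. First-order transition to perfect generalization in a neural network with binary synapses. \emph{Phys.\ Rev.\ A}, 41:7097--7100, 1990.

\bibitem{Har} I.~Harel, W.~M. Hoza, G.~Vardi, I.~Evron, N.~Srebro, and D.~Soudry. Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092, 2024.

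\bibitem{J} J.~Jonasson. Annealed correlation and quenched noise sensitivity in biased deep neural networks. arXiv:2610.27983, 2026.

\bibitem{JSZ} J.~Jonasson, J.~E. Steif, and O.~Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.

\bibitem{Kes} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.

\bibitem{LS} B.~Li and D.~Saad. Large deviation analysis of function sensitivity in random deep neural networks. arXiv:1910.05769, 2019.

\bibitem{MW} S.~Madhow and Y.-X. Wang. ``Deep lifts'': Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.

\bibitem{MLS} A.~Mozeika, B.~Li, and D.~Saad. Space of functions computed by deep-layered machines. arXiv:2004.08930, 2020.

\bibitem{Pen} O.~Penrose. Convergence of fugacity expansions for classical systems. In T.~A. Bak, editor, \emph{Statistical Mechanics: Foundations and Applications}. Benjamin, 1967.

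\bibitem{Peres} Y.~Peres. Noise stability of weighted majority. In \emph{In and Out of Equilibrium 3: Celebrating Vladas Sidoravicius}. Birkh\"auser, 2021.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. In \emph{COLT}, 2019.

\bibitem{SX} P.~Sarnak and X.~Xue. Bounds for multiplicities of automorphic representations. \emph{Duke Math.\ J.}, 64:207--227, 1991.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
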